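\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\cco}{\overline{\operatorname{co}}}

\title{\LARGE \bf
Control Lyapunov--Barrier Functions without Compatibility\\ for Large Networks with Shared Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a separation principle for safe stabilization of large networks. We consider dynamically decoupled, heterogeneous, control-affine agents whose loads are bounded in size and rate, and whose average load must remain in a convex set. Each agent has a control Lyapunov function (CLF) with the small control property, subject to growth bounds if its state space is unbounded, and the shared constraint satisfies a strict control barrier function (CBF) condition. No compatibility between the two is assumed. We show that if the number of agents exceeds an explicit threshold, independent of the CLFs, then a randomly weighted sum of the CLFs plus an explicit barrier is, with high probability, a control Lyapunov--barrier function on the entire open safe set. The resulting feedback is continuous, respects input bounds, and is inverse optimal. Each agent needs to measure only its own state and the average load. An example shows that the conclusion can fail for small networks, that symmetric feedback can fail at every size, and that exponentially spread weights can be necessary.
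\end{abstract}

\section{Introduction}\label{sec:introduction}

A safe stabilizing feedback must bring the state to an equilibrium without ever violating a constraint. The two tasks are usually certified separately, by a control Lyapunov function (CLF) and a control barrier function (CBF), and combined afterwards through a quadratic program~\cite{ames2017} or a universal formula~\cite{ong2019,wang2026universal,ong2026}. The guarantees of convergence from the whole safe set rest on \textit{compatibility}, the existence of one input that satisfies both inequalities. Separately designed certificates need not have this property.

A control Lyapunov--barrier function (CLBF) certifies both tasks at once~\cite{romdlony2016}. Converse theorems produce such a function from a closed loop that is already safe and stable~\cite{meng2022}, or from a pair that is strictly compatible on the safety boundary~\cite{quartz2025}; the latter case also has an explicit patching formula~\cite{liu2025}. Wang and Krsti\'c~\cite{wang2026construction} study compositions $W=F(V,h)$ and reduce their decrease condition to the admissibility of a scalar weight. They observe that admissible weights can form a disconnected set, obtain formulas under compatibility, and propose inverse-optimal safe stabilization as a further goal. Behind these works lies a basic question, posed by Mestres and Cort\'es~\cite{mestres2024}: when are a CLF and a CBF enough by themselves? They give a counterexample, as well as positive results under additional conditions.

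In this paper, we answer the question for large networks that share resources. There are $N$ decoupled nonlinear agents, agent $i$ produces a load $c_i(x_i)\in\R^p$ of bounded size and rate, and the average load $y$ must stay in a convex set $K$. Distributed CBF methods~\cite{tan2024} and mean-field CBFs~\cite{fung2024} enforce constraints of this kind by filtering a nominal input, which does not by itself ensure convergence. We assume that each agent has a CLF $V_i$ (Assumption~\ref{as:clf}) and that the constraint satisfies a CBF condition with margin $\eps$ near its boundary (Assumption~\ref{as:cbf}). Theorem~\ref{thm:main} then shows that
\begin{equation}\label{eq:W}
    W(x)=\frac1N\sum_{i=1}^N e^{\Lambda\xi_i}V_i(x_i)+\Phi(y(x))
\end{equation}
is a CLBF with high probability once $N$ exceeds an explicit threshold. Here the priorities $\xi_i$ are drawn independently from $[0,1]$, and the constant $\Lambda$ and the convex barrier $\Phi$ are explicit. After normalization, the threshold depends only on $p$, $\eps$, the distance from the equilibrium load to $\partial K$, and the desired probability. The function $W$ is also the value function of an optimal control problem with positive definite cost, whose optimal feedback is decentralized. This carries out the inverse-optimal design proposed in~\cite{wang2026construction} for this class of systems.

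The proof does not pass through compatibility. The magnitude of $\nabla\Phi$ plays the role of the weight in~\cite{wang2026construction}, and it acts as a price, as in network rate control~\cite{kelly1998}. At any price, agents of high priority pursue stabilization, agents of low priority relieve the load, and only a few lie in between. The difficulty is that the CBF hypothesis concerns the whole network, and only near $\partial K$. We construct nested convex sets $K_\theta\subseteq K$ such that a fraction $\theta$ of the agents satisfies a barrier condition on $\partial K_\theta$. We then shape $\Phi$ so that the price on $\partial K_\theta$ engages approximately that fraction.

The closest precedent for the use of priorities is the ID policy for restless bandits~\cite{hong2024} and its extension to heterogeneous weakly coupled Markov decision processes~\cite{zhang2025}, which also orders the agents so that segments are representative. Those works concern asymptotic optimality with finite state spaces, and their budgets restrict instantaneous actions, so a feasible action is always at hand. Our constraint restricts the state, and a load cannot simply be switched off. We also use the convexifying effect of averaging, familiar from the Shapley--Folkman theorem~\cite{starr1969}, and an argument of Ekeland type~\cite{ekeland1974}.

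\section{Preliminaries and Problem Formulation}\label{sec:preliminaries}

\textit{Notation}: Norms are Euclidean, $\B$ is the closed unit ball of the ambient space, and $\cco$ is the closed convex hull. Sums of sets are Minkowski sums, and $\sigma_S(k):=\max_{v\in S}k\cdot v$. For compact convex sets, $S\subseteq S'+t\B$ holds exactly when $\sigma_S\le\sigma_{S'}+t$ on unit vectors. A dot over a function denotes its derivative along the dynamics, regarded as a function of state and input.

Consider the agents
\begin{equation}\label{eq:system}
    \dot x_i=f_i(x_i)+g_i(x_i)u_i,\quad x_i\in X_i,\quad u_i\in U_i,
\end{equation}
for $i=1,\dots,N$. The maps $f_i,g_i$ are locally Lipschitz on $\R^{n_i}$, and $f_i(0)=0$. The set $U_i$ is compact, convex, and contains $0$. The set $X_i\subseteq\R^{n_i}$ is closed, contains $0$, and is forward invariant under all measurable $U_i$-valued inputs; $X_i=\R^{n_i}$ is allowed. Write $X=\prod_iX_i$ and $U=\prod_iU_i$.

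Given loads $c_i\in C^1(\R^{n_i};\R^p)$ with $c_i(0)=0$ and a compact convex set $K\subset\R^p$, define
\begin{equation*}
    y(x):=\frac1N\sum_{i=1}^Nc_i(x_i),\qquad \C:=\{x\in X:y(x)\in K\}.
\end{equation*}
The open safe set is $\C^\circ:=\{x\in X:y(x)\in\Int(K)\}$. Throughout, we assume that for some $r\in(0,1]$,
\begin{equation}\label{eq:normalization}
    r\B\subseteq K\subseteq\B,\qquad |c_i|\le1,\quad|\dot c_i|\le1\ \text{ on }X_i\times U_i.
\end{equation}
If the loads and their rates are bounded and $0\in\Int(K)$, this is a choice of units for load and time.

We use the notion of CLBF from~\cite{wang2026construction}, adapted to input constraints.

\begin{definition}[CLBF]\rm
A continuously differentiable function $W$ is a \textit{CLBF} on $\C^\circ$ if it is positive definite there, its sublevel sets in $\C^\circ$ are compact, and $\min_{u\in U}\dot W(x,u)<0$ for all $x\in\C^\circ\setminus\{0\}$.
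\end{definition}

\begin{assumption}[Individual CLFs]\label{as:clf}\rm
Each $V_i\in C^1(\R^{n_i})$ is positive definite and proper on $X_i$. There is a continuous, strictly convex, positive definite $R_i:U_i\to\R$ such that
\begin{equation}\label{eq:alpha}
    \alpha_i(x_i):=-\min_{u_i\in U_i}\bigl[\dot V_i(x_i,u_i)+R_i(u_i)\bigr]
\end{equation}
has a positive lower bound on $\{x_i\in X_i:|x_i|\ge t\}$ for every $t>0$. Moreover, $\dot V_i+R_i\le B$ on $X_i\times U_i$ for some $B\ge1$.
\end{assumption}

The minimizer in \eqref{eq:alpha} is unique and therefore continuous. We call it the \textit{nominal feedback} $u_i^0(x_i)$. The origin minimizes $V_i$ on the invariant set $X_i$, so $\dot V_i(0,u_i)\ge0$. It follows that $u_i^0(0)=0$ and $\alpha_i(0)=0$.

For compact $X_i$, every CLF with the small control property satisfies Assumption~\ref{as:clf}. Indeed, such a CLF has a continuous feedback $\bar u_i:X_i\to U_i$ with $\bar u_i(0)=0$ that makes $\dot V_i$ negative away from the origin~\cite{artstein1983}. Let $\chi(t)$ be the smaller of $1$ and the infimum of $-\dot V_i(x_i,\bar u_i(x_i))$ over $|\bar u_i(x_i)|\ge t$. This function is positive and nondecreasing for $t>0$. If $U_i\subseteq M\B$ with $M>0$, then
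\begin{equation*}
    R_i(u_i):=M^{-2}\int_0^{|u_i|}t\chi(t)\,\mathrm dt
\end{equation*}
is strictly convex and gives $\alpha_i\ge-\frac12\dot V_i(x_i,\bar u_i(x_i))$. The remaining bounds follow from compactness.

The safe set is described by the barriers
\begin{equation*}
    h_k(x):=\sigma_K(k)-k\cdot y(x),\qquad|k|=1.
\end{equation*}

\begin{assumption}[Strict CBF Condition]\label{as:cbf}\rm
There is $\eps\in(0,1]$ such that, for every $x\in X$ with $\dist(y(x),K)\le\eps$ and every unit vector $k$,
\begin{equation}\label{eq:cbf}
    h_k(x)\le\eps\quad\implies\quad\max_{u\in U}\dot h_k(x,u)\ge\eps.
\end{equation}
\end{assumption}

If $X$ is compact, such an $\eps$ exists exactly when $\max_u\dot h_k>0$ at all $x\in\C$ with $h_k(x)=0$. Thus \eqref{eq:cbf} quantifies the usual strict inward-pointing condition. It does not involve the CLFs, and Assumption~\ref{as:clf} does not involve the constraint. Both assumptions are in force in Sections~\ref{sec:subnetworks} and~\ref{sec:construction}, where we set
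\begin{equation}\label{eq:delta}
    \delta:=r\eps^2/200.
\end{equation}

\textit{Problem Statement}: From these separate certificates alone, construct a CLBF on all of $\C^\circ$ and a continuous, inverse-optimal, safe stabilizing feedback in which $u_i$ depends only on $x_i$ and $y$.

\section{Barrier Conditions for Subnetworks}\label{sec:subnetworks}

\subsection{Convexification}

For a unit vector $k$, the smallest rate of change of the load of agent $i$ in direction $k$ is
\begin{equation*}
    m_i(x_i,k):=\min_{u_i\in U_i}k\cdot\dot c_i(x_i,u_i)\in[-1,1].
\end{equation*}
The conclusion of \eqref{eq:cbf} reads $\frac1N\sum_im_i(x_i,k)\le-\eps$. Define the compact convex sets
\begin{align*}
    Z_i&:=\cco\,c_i(X_i),\\
    \Gamma_i(k)&:=\cco\{(c_i(x_i),m_i(x_i,k)):x_i\in X_i\},
\end{align*}
and their averages $Z:=\frac1N\sum_iZ_i$ and $\Gamma(k):=\frac1N\sum_i\Gamma_i(k)$. Note that $0\in Z\subseteq\B$.

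\begin{lemma}[Convexified CBF Condition]\label{lem:convex}
Let $N\ge16/\eps^2$ and $(v,\mu)\in\Gamma(k)$. If $\dist(v,K)\le\eps/2$ and $\sigma_K(k)-k\cdot v\le\eps/2$, then $\mu\le-\eps/2$.
\end{lemma}

\begin{proof}
There are independent, finitely valued random states $x_i\in X_i$ for which the mean of $\frac1N\sum_i(c_i(x_i),m_i(x_i,k))$ is arbitrarily close to $(v,\mu)$. The mean square deviation of this vector from its mean is at most $2/N$. Hence, for some realization $x$, the vector is within $2/\sqrt N\le\eps/2$ of $(v,\mu)$. Assumption~\ref{as:cbf} applies at $x$ and gives $\mu\le-\eps+\eps/2$.
\end{proof}

The next lemma shows that a load which nearly minimizes $k\cdot z$ on $Z$ is close to one at which the agents can offer almost no relief.

\begin{lemma}[Exhausted Loads]\label{lem:exhausted}
For all $z\in Z$, unit vectors $k$, and $\tau>0$, there is $(v,\mu)\in\Gamma(k)$ such that
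\begin{equation}\label{eq:exhausted}
    \mu\ge-\tau,\qquad\tau|v-z|\le k\cdot z+\sigma_Z(-k).
\end{equation}
\end{lemma}

\begin{proof}
By averaging, it suffices to prove the claim with $Z_i$ and $\Gamma_i(k)$ in place of $Z$ and $\Gamma(k)$. The points $z\in Z_i$ for which it holds form a closed convex set, so we may take $z=c_i(x_i)$. Put $\Delta(x'):=k\cdot(z-c_i(x'))$, and let $S$ consist of those $x'\in X_i$ for which
\begin{align*}
    \tau|c_i(x')-z|&\le\Delta(x'),\\
    \tau\bigl(V_i(x')-V_i(x_i)\bigr)&\le B\Delta(x').
\end{align*}
This set contains $x_i$, and it is compact because $\Delta\le2$ and $V_i$ is proper. Let $x'$ maximize $\Delta$ on $S$.

Suppose that $m_i(x',k)<-\tau$. Then some constant input, applied from $x'$ for a short time $t$, increases $\Delta$ by more than $\tau t$. It moves $c_i$ by at most $t$ and increases $V_i$ by at most $Bt$. The new state therefore lies in $S$, contrary to maximality. Thus $m_i(x',k)\ge-\tau$. Since $\Delta(x')\le k\cdot z+\sigma_{Z_i}(-k)$, the point $(c_i(x'),m_i(x',k))$ has the required properties.
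\end{proof}

\subsection{Balanced Priorities}

Assign a priority $\xi_i\in[0,1]$ to each agent, and let $I_\theta:=\{i:\xi_i<\theta\}$. We need each $I_\theta$ to be a representative sample of the network.

\begin{definition}[Balanced Priorities]\rm
The priorities are \textit{balanced} if, for all $\theta\in[0,1]$ and all unit vectors $k$,
\begin{equation}\label{eq:balanced}
    \left|\frac{|I_\theta|}{N}-\theta\right|\le\delta,\qquad
    \frac1N\sum_{i\in I_\theta}\Gamma_i(k)\subseteq\theta\,\Gamma(k)+\delta\B.
\end{equation}
\end{definition}

\begin{lemma}[Random Priorities]\label{lem:random}
Independent uniform priorities fail to be balanced with probability at most
\begin{equation}\label{eq:probability}
    2(30/\delta)^{2p+2}e^{-N\delta^2/100}.
\end{equation}
For identical agents, $\xi_i=(i-1)/N$ is balanced if $N\ge2/\delta$.
\end{lemma}

\begin{proof}
For unit vectors $k\in\R^p$ and $d\in\R^{p+1}$, let $\varphi_i(k,d):=\sigma_{\Gamma_i(k)}(d)$. This function is bounded in absolute value by $\sqrt2$, is $1$-Lipschitz in $k$, and is $\sqrt2$-Lipschitz in $d$. It suffices to bound
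\begin{equation*}
    E:=\frac1N\sum_i\bigl(\mathbf 1_{\{\xi_i<\theta\}}-\theta\bigr)\varphi_i(k,d)
\end{equation*}
in absolute value by $\delta$ for all $(\theta,k,d)$, and to do the same with $\varphi_i$ replaced by $1$.

Put $\delta':=\delta/10$. Take $\delta'$-nets of the two unit spheres with at most $(3/\delta')^p$ and $(3/\delta')^{p+1}$ points. Take also a grid of $[0,1]$, including the endpoints, with mesh at most $\delta'$ and at most $3/(2\delta')$ points. This gives at most $(3/\delta')^{2p+2}$ averages of the two kinds. Their terms are independent, have mean zero, and range over intervals of length at most $\sqrt2$. By Hoeffding's inequality~\cite{hoeffding1963}, each average exceeds $\delta'$ in absolute value with probability at most $2e^{-N\delta'^2}$. The union bound is \eqref{eq:probability}.

Outside this event, the sets $I_\theta$ at adjacent grid points differ by at most $3\delta'N$ agents. Moving $\theta$ to the grid then changes $E$ by at most $4\sqrt2\delta'$, and moving $(k,d)$ to the nets changes it by at most $(1+\sqrt2)\delta'$. Hence $|E|\le(2+5\sqrt2)\delta'<\delta$, and the same bound holds with $1$ in place of $\varphi_i$.

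For identical agents, $\Gamma_i(k)=\Gamma(k)\subseteq\sqrt2\,\B$ and $|I_\theta|=\lceil\theta N\rceil$, so both errors in \eqref{eq:balanced} are at most $\sqrt2/N$.
\end{proof}

\subsection{A Nested Family of Constraint Sets}

Define
\begin{equation}\label{eq:Ktheta}
    D:=\frac r4(K-Z),\qquad K_\theta:=\theta K+(1-\theta)D
\end{equation}
for $\theta\in[0,1]$, where $K-Z=\{v-z:v\in K,\ z\in Z\}$. Then $\frac{r^2}4\B\subseteq D\subseteq\frac r2\B$, so $r/2\le\sigma_K-\sigma_D\le1$ on unit vectors. For $\theta\le\theta'$, this gives
\begin{equation}\label{eq:nested}
    K_\theta+\tfrac r2(\theta'-\theta)\B\subseteq K_{\theta'}\subseteq K_\theta+(\theta'-\theta)\B.
\end{equation}

The following proposition is the central step. If a fraction of about $s$ of the agents produces a load near $\partial K_s$, then those agents can move the load inward without help. The term $-Z$ in \eqref{eq:Ktheta} lets us complete them, by fictitious exhausted agents, to a full network whose load is near $\partial K$.

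\begin{proposition}[Subnetwork CBF Condition]\label{prop:subnetwork}
Let $N\ge16/\eps^2$, and let the priorities be balanced. Fix $s\in[0,1]$ and $\theta:=\max\{s-2\delta,0\}$. Suppose that $v\in K_s$, a unit vector $k$, and states $x_i\in X_i$ satisfy
\begin{equation}\label{eq:subnetwork-hyp}
    k\cdot v\ge\sigma_{K_s}(k)-\delta,\qquad
    \Bigl|v-\frac1N\sum_{i\in I_\theta}c_i(x_i)\Bigr|\le7\delta.
\end{equation}
Then
\begin{equation}\label{eq:subnetwork}
    \frac1N\sum_{i\in I_\theta}m_i(x_i,k)\le-\frac{r\eps}{16}+3\delta.
\end{equation}
\end{proposition}

\begin{proof}
Put $b:=r(1-s)/4$ and $t:=s+b\ge r/4$. By convexity, $K_s=tK-bZ$. Write $v=tv_0-bz$ with $v_0\in K$ and $z\in Z$. The first inequality in \eqref{eq:subnetwork-hyp} becomes
\begin{equation}\label{eq:gaps}
    t\bigl[\sigma_K(k)-k\cdot v_0\bigr]+b\bigl[k\cdot z+\sigma_Z(-k)\bigr]\le\delta,
\end{equation}
where both brackets are nonnegative.

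By \eqref{eq:balanced}, there is $(v_1,\mu_1)\in\Gamma(k)$ such that $\theta(v_1,\mu_1)$ is within $\delta$ of $\frac1N\sum_{I_\theta}(c_i,m_i)$. Since $|v_1|,|\mu_1|\le1$ and $|s-\theta|\le2\delta$,
\begin{equation}\label{eq:real-part}
    |sv_1-v|\le10\delta,\qquad\frac1N\sum_{i\in I_\theta}m_i\le s\mu_1+3\delta.
\end{equation}
Lemma~\ref{lem:exhausted} with $\tau=\eps/4$, together with \eqref{eq:gaps}, gives $(v_2,\mu_2)\in\Gamma(k)$ with
\begin{equation*}
    \mu_2\ge-\eps/4,\qquad b|v_2-z|\le4\delta/\eps.
\end{equation*}
The convex combination
\begin{equation*}
    (v_3,\mu_3):=\frac st(v_1,\mu_1)+\frac bt(v_2,\mu_2)
\end{equation*}
belongs to $\Gamma(k)$ and satisfies
\begin{equation*}
    t|v_3-v_0|=|sv_1-v+b(v_2-z)|\le14\delta/\eps.
\end{equation*}
By \eqref{eq:gaps} and \eqref{eq:delta}, both $\dist(v_3,K)$ and $\sigma_K(k)-k\cdot v_3$ are at most $15\delta/(t\eps)\le3\eps/10$. Lemma~\ref{lem:convex} yields $\mu_3\le-\eps/2$. Therefore,
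\begin{equation*}
    s\mu_1=t\mu_3-b\mu_2\le-\frac{t\eps}2+\frac{b\eps}4\le-\frac{t\eps}4\le-\frac{r\eps}{16}.
\end{equation*}
Substitution in \eqref{eq:real-part} proves \eqref{eq:subnetwork}.
\end{proof}

\section{Construction of CLBFs}\label{sec:construction}

\subsection{The Barrier Term}

By Assumption~\ref{as:clf} and continuity at the origin, there is $a\in(0,1]$ such that, for all $i$ and $x_i\in X_i$,
\begin{equation}\label{eq:a}
    \alpha_i(x_i)<a\implies|c_i(x_i)|,\ |\dot c_i(x_i,u_i^0(x_i))|\le\delta.
\end{equation}
Choose $\Lambda$ so that
\begin{equation}\label{eq:Lambda}
    e^{\Lambda\delta}\ge\frac{12B}{ar^2\delta^4},
\end{equation}
and define, for $v\in\Int(K)$,
\begin{equation}\label{eq:Phi}
    \boxed{\Phi(v):=\int_0^1\frac{e^{\Lambda\theta}}{(1-\theta)^3}\dist(v,K_\theta)^2\,\mathrm d\theta.}
\end{equation}
The \textit{level} of $v\in K$ is $s(v):=\min\{\theta\in[0,1]:v\in K_\theta\}$. Since $\theta K\subseteq K_\theta$ and \eqref{eq:nested} holds, $s(v)<1$ exactly when $v\in\Int(K)$.

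\begin{lemma}[Direction and Size of the Price]\label{lem:price}
The function $\Phi$ is nonnegative, convex, and $C^1$ on $\Int(K)$. It has compact sublevel sets, and $\Phi$ and $\nabla\Phi$ vanish on $D$. For $v\in\Int(K)\setminus D$, let $s:=s(v)$ and $\kappa:=|\nabla\Phi(v)|$. Then $\kappa\ge\Phi(v)>0$, and with $k:=\nabla\Phi(v)/\kappa$,
\begin{subequations}
\begin{align}
    k\cdot v&\ge\sigma_{K_s}(k)-\delta,\label{eq:direction}\\
    \kappa&\ge\tfrac1{12}r^2\delta^3e^{\Lambda(s-\delta)}&&\text{if }s\ge\delta,\label{eq:lower}\\
    \kappa&\le\delta^{-3}e^{\Lambda s}&&\text{if }s\le1-\delta.\label{eq:upper}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The squared distance to a closed convex set is convex and $C^1$, and the norm of its gradient is twice the distance. By \eqref{eq:nested}, each point of $\Int(K)$ has a neighborhood on which the integrand in \eqref{eq:Phi} vanishes for $\theta$ near $1$. Hence $\Phi$ is convex and $C^1$. It vanishes, along with its gradient, on $D=K_0$.

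Write $\omega(\theta):=e^{\Lambda\theta}(1-\theta)^{-3}$ and
\begin{equation*}
    G(s):=\int_0^s\omega(\theta)(s-\theta)^2\,\mathrm d\theta.
\end{equation*}
For $\theta\le s=s(v)$, \eqref{eq:nested} and the minimality of $s$ give $\frac r2(s-\theta)\le\dist(v,K_\theta)\le s-\theta$. Thus
\begin{equation}\label{eq:sandwich}
    \tfrac14r^2G(s(v))\le\Phi(v)\le G(s(v)).
\end{equation}
By monotone convergence, $G(s)\to\infty$ as $s\to1$. Each sublevel set of $\Phi$ is therefore a closed subset of some $K_\theta$ with $\theta<1$, and is compact.

Now let $v\notin D$, so that $s>0$. Convexity, $\Phi(0)=0$, and $|v|\le1$ give $\kappa\ge\nabla\Phi(v)\cdot v\ge\Phi(v)>0$. If $s\ge\delta$, integration over $[s-\delta,s]$ gives $G(s)\ge e^{\Lambda(s-\delta)}\delta^3/3$, which proves \eqref{eq:lower}. If $s\le1-\delta$, then $\kappa\le2\int_0^s\omega(\theta)(s-\theta)\,\mathrm d\theta\le\delta^{-3}e^{\Lambda s}$, which is \eqref{eq:upper}.

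Finally, put $s':=\max\{s-\delta,0\}$. Since $\omega(\theta-\delta)\le e^{-\Lambda\delta}\omega(\theta)$, a shift of the integration variable gives $G(s')\le e^{-\Lambda\delta}G(s)\le\frac14r^2G(s)$. By \eqref{eq:sandwich}, $\Phi\le\Phi(v)$ on $K_{s'}$. Convexity then yields $k\cdot v\ge\sigma_{K_{s'}}(k)$, and \eqref{eq:direction} follows from \eqref{eq:nested}.
\end{proof}

\subsection{The Separation Principle}

Let $w_i:=e^{\Lambda\xi_i}$, and let $W$ be given by \eqref{eq:W}. Define
\begin{equation*}
    Q_i(x_i,y,u_i):=w_i\bigl(\dot V_i+R_i\bigr)+\nabla\Phi(y)\cdot\dot c_i.
\end{equation*}
The feedback is
\begin{equation}\label{eq:feedback}
    \boxed{u_i^\ast(x_i,y):=\operatorname*{arg\,min}_{u_i\in U_i}Q_i(x_i,y,u_i),}
\end{equation}
and the state penalty is
\begin{equation}\label{eq:ell}
    \ell(x):=-\frac1N\sum_i\min_{u_i\in U_i}Q_i(x_i,y(x),u_i).
\end{equation}

\begin{theorem}[Separation Principle]\label{thm:main}
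Suppose that \eqref{eq:normalization} and Assumptions~\ref{as:clf} and~\ref{as:cbf} hold, and choose $\delta$, $\Lambda$, and $\Phi$ by \eqref{eq:delta}, \eqref{eq:Lambda}, and \eqref{eq:Phi}. Let $q\in(0,1)$ and
\begin{equation}\label{eq:N}
    N\ge\frac{100}{\delta^2}\left[(2p+2)\ln\frac{30}\delta+\ln\frac2q\right].
\end{equation}
If the priorities are independent and uniform on $[0,1]$, then the following statements hold with probability at least $1-q$.
\begin{enumerate}
    \item $W$ is a CLBF on $\C^\circ$, and for all $x\in\C^\circ$,
    \begin{equation}\label{eq:ell-bound}
        \ell(x)\ge\frac{r\eps}{200}\Bigl[\frac1N\sum_iw_i\alpha_i(x_i)+\Phi(y(x))\Bigr].
    \end{equation}
    \item The feedback \eqref{eq:feedback} is continuous and equals the nominal feedback when $y\in D$. It makes the origin asymptotically stable, and every closed-loop solution starting in $\C^\circ$ remains in $\C^\circ$ and tends to the origin.
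    \item Among measurable $U$-valued inputs that keep the state in $\C^\circ$ for all $t\ge0$, this feedback minimizes
    \begin{equation*}
        J:=\int_0^\infty\Bigl[\ell(x)+\frac1N\sum_iw_iR_i(u_i)\Bigr]\mathrm dt,
    \end{equation*}
    and the minimum is $W(x(0))$.
    \item If $\alpha_i\ge\lambda V_i$ for all $i$ and some $\lambda\in(0,1]$, then $W(x(t))\le e^{-r\eps\lambda t/200}W(x(0))$ in closed loop.
\end{enumerate}
For identical agents, the same statements hold with $\xi_i=(i-1)/N$ whenever $N\ge400/(r\eps^2)$.
\end{theorem}

\begin{proof}
In both cases $N\ge16/\eps^2$, and by Lemma~\ref{lem:random} it suffices to treat balanced priorities.

Fix $x\in\C^\circ$, and write $y=y(x)$, $\kappa:=|\nabla\Phi(y)|$, and $\bar\alpha:=\frac1N\sum_iw_i\alpha_i(x_i)$. Inserting the nominal inputs in \eqref{eq:ell} gives
\begin{equation}\label{eq:nominal-bound}
    \ell(x)\ge\bar\alpha-\kappa.
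\end{equation}
We claim that also
\begin{equation}\label{eq:claim}
    \ell(x)\ge r\eps\kappa/80.
\end{equation}
If $\kappa=0$, this follows from \eqref{eq:nominal-bound}. Otherwise, let $s$ and $k$ be as in Lemma~\ref{lem:price} with $v=y$, and put
\begin{equation*}
    H_i:=\min_{u_i\in U_i}\Bigl[\frac{w_i}\kappa\bigl(\dot V_i+R_i\bigr)+k\cdot\dot c_i\Bigr],
\end{equation*}
so that $\ell(x)=-\frac\kappa N\sum_iH_i$. For every agent,
\begin{equation}\label{eq:H-nominal}
    H_i\le-\frac{w_i}\kappa\alpha_i(x_i)+|\dot c_i(x_i,u_i^0(x_i))|\le1.
\end{equation}

Let $\theta:=\max\{s-2\delta,0\}$. Call an agent \textit{low} if $i\in I_\theta$, \textit{high} if $\xi_i\ge s+\delta$, and \textit{intermediate} otherwise. By \eqref{eq:balanced}, at most $5\delta N$ agents are intermediate.

If agent $i$ is low, then $0\le\xi_i<s-2\delta$. By \eqref{eq:lower} and \eqref{eq:Lambda},
\begin{equation*}
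    \frac{w_i}\kappa\le\frac{12e^{-\Lambda\delta}}{r^2\delta^3}\le\frac\delta B.
\end{equation*}
An input that minimizes $k\cdot\dot c_i$ therefore gives
\begin{equation}\label{eq:H-low}
    H_i\le m_i(x_i,k)+\delta.
\end{equation}

If agent $i$ is high, then $s\le1-\delta$. By \eqref{eq:upper} and \eqref{eq:Lambda},
\begin{equation*}
    \frac{w_i}\kappa\ge\delta^3e^{\Lambda\delta}\ge\frac2{a\delta}.
\end{equation*}
Call a high agent \textit{settled} if $\alpha_i(x_i)<a$, and \textit{unsettled} otherwise. By \eqref{eq:a} and \eqref{eq:H-nominal}, a settled agent has $|c_i|\le\delta$ and $H_i\le\delta$, while an unsettled agent has $H_i\le1-2/\delta$.

If at least $\delta N$ agents are unsettled, then $\frac1N\sum_iH_i\le1-2=-1$, and \eqref{eq:claim} holds. Otherwise, at most $6\delta N$ agents are intermediate or unsettled, so
\begin{equation*}
    \Bigl|y-\frac1N\sum_{i\in I_\theta}c_i(x_i)\Bigr|\le6\delta+\delta.
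\end{equation*}
Together with \eqref{eq:direction}, this verifies \eqref{eq:subnetwork-hyp} for $v=y$. Proposition~\ref{prop:subnetwork} and the bounds on $H_i$ give
\begin{align*}
    \frac1N\sum_iH_i&\le\frac1N\sum_{i\in I_\theta}m_i(x_i,k)+\delta+6\delta\\
    &\le-\frac{r\eps}{16}+10\delta\le-\frac{r\eps}{80}.
\end{align*}
This proves \eqref{eq:claim}. Since $\Phi(y)\le\kappa$, \eqref{eq:nominal-bound} and \eqref{eq:claim} yield
\begin{equation*}
    \bar\alpha+\Phi(y)\le\ell(x)+2\kappa\le\Bigl(1+\frac{160}{r\eps}\Bigr)\ell(x),
\end{equation*}
which implies \eqref{eq:ell-bound}. In particular, $\ell$ is positive definite.

By Assumption~\ref{as:clf} and Lemma~\ref{lem:price}, $W$ is $C^1$ and positive definite, with compact sublevel sets in $\C^\circ$. Definition \eqref{eq:ell} is the Hamilton--Jacobi--Bellman equation
\begin{equation}\label{eq:hjb}
    \min_{u\in U}\Bigl[\dot W(x,u)+\ell(x)+\frac1N\sum_iw_iR_i(u_i)\Bigr]=0,
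\end{equation}
and its minimizer is \eqref{eq:feedback}. Hence $\dot W(x,u^\ast)\le-\ell(x)$, which completes the proof of statement 1.

Each $Q_i$ is continuous, and strictly convex in $u_i$. Thus $u^\ast$ is continuous on the open set where $y\in\Int(K)$, and closed-loop solutions exist. Solutions starting in $\C^\circ$ stay in $X$ by invariance, and in a compact sublevel set of $W$ because $\dot W\le-\ell$. They are therefore complete and safe, and Lyapunov's theorem gives stability and convergence. Since $\nabla\Phi=0$ on $D$, statement 2 follows. Statement 4 follows from $\dot W\le-\ell$ and \eqref{eq:ell-bound}.

Statement 3 uses the standard verification argument~\cite{sepulchre1997}. If $J<\infty$, then $\ell(x(t_j))\to0$ for some sequence $t_j\to\infty$. By \eqref{eq:ell-bound} and Assumption~\ref{as:clf}, $x(t_j)\to0$. Integrating the inequality in \eqref{eq:hjb} over $[0,t_j]$ gives $J\ge W(x(0))$. Under \eqref{eq:feedback}, the integrand of $J$ equals $-\dot W$ and $x(t)\to0$, so $J=W(x(0))$.
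\end{proof}

The priorities are drawn once, and a successful draw works for every initial state in $\C^\circ$. The threshold \eqref{eq:N} does not depend on the dimensions $n_i$ or on the CLFs, which enter the design of $\Phi$ and of the weights only through $\Lambda$. The numerical constants have not been optimized and are very conservative.

With $V:=\frac1N\sum_iw_iV_i$ and $h:=e^{-\Phi(y)}$, the CLBF has the additive form $V-\ln h$ that appears in~\cite{wang2026construction}. The construction uses the freedom to weight the individual CLFs and to reshape the barrier, while the safe set stays the same. When $R_i(u_i)$ is a multiple of $|u_i|^2$, \eqref{eq:feedback} is an $L_gW$ law projected onto $U_i$.

\section{An Example and Limits of the Construction}\label{sec:example}

This section presents a system whose CLF and CBF are in real conflict. It shows that network size, asymmetry, and exponential weights are each needed in general.

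\begin{example}[Eradication with a Shared Budget]\label{ex:budget}\rm
Consider identical agents with state $(\eta,z)\in[0,2]\times[0,1]$, input $u\in[0,1]$, and dynamics
\begin{equation}\label{eq:example}
    \dot\eta=\eta\bigl(\gamma(\eta)-z\bigr),\qquad\dot z=u-z,
\end{equation}
where $\gamma(\eta):=\frac12-(\eta-1)^2$. One may view $\eta$ as a pest density and $z$ as the effort spent on removing it. The state space is invariant. Take $c_i=z_i$ and $K=[-1,r]$ with $0<r<1/2$, so that safety means $h:=r-y\ge0$.

If $h\le r/2$, the input $u=0$ gives $\dot h=y\ge r/2$. The other barrier, $1+y$, is never below $1$. Thus Assumption~\ref{as:cbf} holds with $\eps=r/2$.

Let $\zeta:=\eta e^{-z}$, $V:=100\zeta^2+z^2$, and $R(u):=u^2/4$. Then
\begin{equation*}
    \dot V=200\zeta^2\bigl(\gamma(\eta)-u\bigr)+2z(u-z).
\end{equation*}
For $\eta\le1/4$, the input $u=0$ gives $\dot V+R\le-V/8$. For $\eta\ge1/4$, the input $u=1$ gives $\dot V+R\le-100/(16e^2)+3/4<0$. Hence Assumption~\ref{as:clf} holds, with $\alpha\ge\lambda V$ for some $\lambda>0$. For every $N\ge1600/r^3$, Theorem~\ref{thm:main} gives a CLBF that decays in closed loop at an exponential rate independent of $N$.
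\hfill$\blacktriangle$
\end{example}

\begin{proposition}[Obstructions]\label{prop:obstructions}
The network of Example~\ref{ex:budget} has the following properties.
\begin{enumerate}
    \item If $N\le1/(2r)$, no input steers the state with all $x_i=(1,0)$ to the origin within $\C$.
    \item For every $N$, no continuous feedback that commutes with permutations of the agents makes all solutions from $\C^\circ$ remain in $\C^\circ$ and tend to the origin.
    \item Let $w_i>0$ be arbitrary weights, and let $F(v,s)$ be $C^1$ with $F_v>0$. If $W=F\bigl(\frac1N\sum_iw_iV(x_i),h\bigr)$ is a CLBF on $\C^\circ$, then
    \begin{equation}\label{eq:spread}
        \frac{\max_iw_i}{\min_iw_i}>\exp\Bigl(\frac1{4r}-1\Bigr).
    \end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
While $z\le1/2$, one has $\dot\eta\ge-\eta(\eta-1)^2$, so an agent starting at $\eta=1$ keeps $\eta\ge1$. If $N\le1/(2r)$, safety forces $z_i\le Nr\le1/2$, which proves statement 1. A feedback as in statement 2 has a solution from the same initial state along which all agents coincide. Safety then forces $z_i=y<1/2$, which proves statement 2.

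For statement 3, let $\kappa:=-F_s/F_v$ be the weight of~\cite{wang2026construction}, evaluated at the current state. Then
\begin{equation}\label{eq:example-Wdot}
    \dot W=\frac{F_v}N\sum_iw_i\Bigl[\dot V(x_i,u_i)+\frac\kappa{w_i}\dot z_i\Bigr].
\end{equation}
On $[1,\eta_+]$, where $\eta_+:=1+1/\sqrt2$, the function $\gamma$ decreases from $1/2$ to $0$, and
\begin{equation*}
    T(\eta):=-\partial_zV(\eta,\gamma(\eta))=200\eta^2e^{-2\gamma(\eta)}-2\gamma(\eta)
\end{equation*}
has positive derivative. For $t\ge T(1)$, let $\bar x(t):=(\eta,\gamma(\eta))$, where $T(\eta)=\min\{t,T(\eta_+)\}$. At this state, $\dot V+t\dot z$ is affine in $u$ and vanishes at $u=z$. Its slope is zero, unless $t>T(\eta_+)$, in which case the slope is positive and $z=0$. Hence
\begin{equation}\label{eq:stuck}
    \min_{u\in[0,1]}\bigl[\dot V+t\dot z\bigr]=0
\end{equation}
at $\bar x(t)$. The same identity holds at the origin for every $t\ge0$.

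Fix an agent $j$. For $\nu\ge\nu_0:=T(1)w_j$, define the nonzero state $x(\nu)$ by $x_i=\bar x(\nu/w_i)$ if $w_i\le w_j$, and $x_i=0$ otherwise. Its load is nonincreasing in $\nu$, so the set of $\nu$ with $x(\nu)\in\C^\circ$ is an interval. On this interval $\kappa\ne\nu$, since otherwise \eqref{eq:example-Wdot} and \eqref{eq:stuck} contradict the decrease condition. For large $\nu$, the state $x(\nu)$ is constant with zero load, and $\kappa<\nu$. By continuity, $\kappa<\nu$ on the whole interval. There, except at finitely many points,
\begin{equation*}
    \frac{\mathrm dW}{\mathrm d\nu}=\frac{F_v}N\sum_i\Bigl[w_i\,\partial_\eta V(x_i)\frac{\mathrm d\eta_i}{\mathrm d\nu}+(\kappa-\nu)\frac{\mathrm dz_i}{\mathrm d\nu}\Bigr]\ge0.
\end{equation*}
Thus $W(x(\nu))$ is bounded above on the interval. Since $W$ has compact sublevel sets in $\C^\circ$, the load cannot approach $r$ as $\nu$ decreases. It follows that $y(x(\nu_0))<r$.

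If $w_j/e\le w_i\le w_j$, then $\nu_0/w_i\le eT(1)<200<T(3/2)$, so $z_i\ge\gamma(3/2)=1/4$ at $x(\nu_0)$. Hence, for every $j$, fewer than $4rN$ agents have weights in $[w_j/e,w_j]$. Remove such groups one after another, each time taking $w_j$ to be the largest remaining weight. More than $1/(4r)$ steps are needed, and the largest remaining weight drops by a factor of more than $e$ between steps. This proves \eqref{eq:spread}.
\end{proof}

In particular, for $r\le1/4$ the unweighted sum of these CLFs admits no composition with $h$ of the type considered in~\cite{wang2026construction}, at any network size.

\section{Conclusion}\label{sec:conclusion}

This paper showed that stabilization and safety can be certified separately in sufficiently large networks of decoupled agents with bounded loads and load rates and a shared convex constraint. Under Assumptions~\ref{as:clf} and~\ref{as:cbf}, random exponential weights and an explicit barrier give, with high probability, a CLBF on the entire open safe set and a continuous, decentralized, inverse-optimal feedback. The main tool was a nested family of convex sets on which subnetworks inherit the barrier condition of the full network. An example showed that network size, asymmetry, and widely spread weights cannot be dispensed with in general. The best dependence of the size threshold on the barrier margin, and the case of dynamically coupled agents, remain open.

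\begin{thebibliography}{99}

\bibitem{ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{ong2019}
P.~Ong and J.~Cort\'es, ``Universal formula for smooth safe stabilization,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2019, pp.~2373--2378.

\bibitem{wang2026universal}
B.~Wang and M.~Krsti\'c, ``Universal formula families for safe stabilization of single-input nonlinear systems,'' arXiv:2603.22654, 2026.

\bibitem{ong2026}
P.~Ong, M.~H. Cohen, A.~D. Ames, and J.~Cort\'es, ``Construction of universal safe stabilizing formulas with weighted centroid methodology,'' arXiv:2611.29089, 2026.

\bibitem{romdlony2016}
M.~Z. Romdlony and B.~Jayawardhana, ``Stabilization with guaranteed safety using control Lyapunov--barrier function,'' \emph{Automatica}, vol.~66, pp.~39--47, 2016.

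\bibitem{meng2022}
Y.~Meng, Y.~Li, M.~Fitzsimmons, and J.~Liu, ``Smooth converse Lyapunov-barrier theorems for asymptotic stability with safety constraints and reach-avoid-stay specifications,'' \emph{Automatica}, vol.~144, 110478, 2022.

\bibitem{quartz2025}
T.~Quartz, M.~Fitzsimmons, and J.~Liu, ``A converse control Lyapunov theorem for joint safety and stability,'' arXiv:2509.12182, 2025.

\bibitem{liu2025}
J.~Liu and M.~Fitzsimmons, ``Computing control Lyapunov-barrier functions: Softmax relaxation and smooth patching with formal guarantees,'' arXiv:2510.02223, 2025.

\bibitem{wang2026construction}
B.~Wang and M.~Krsti\'c, ``Construction of control Lyapunov--barrier functions from CLF--CBF pairs,'' arXiv:2609.11746, 2026.

\bibitem{mestres2024}
P.~Mestres and J.~Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.

\bibitem{tan2024}
X.~Tan, C.~Liu, K.~H. Johansson, and D.~V. Dimarogonas, ``A continuous-time violation-free multi-agent optimization algorithm and its applications to safe distributed control,'' arXiv:2404.07571, 2024.

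\bibitem{fung2024}
S.~Wu~Fung and L.~Nurbekyan, ``Mean-field control barrier functions: A framework for real-time swarm control,'' arXiv:2409.18945, 2024.

\bibitem{kelly1998}
F.~P. Kelly, A.~K. Maulloo, and D.~K.~H. Tan, ``Rate control for communication networks: Shadow prices, proportional fairness and stability,'' \emph{J. Oper. Res. Soc.}, vol.~49, no.~3, pp.~237--252, 1998.

\bibitem{hong2024}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits,'' arXiv:2402.05689, 2024.

\bibitem{zhang2025}
X.~Zhang, Y.~Hong, and W.~Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072, 2025.

\bibitem{starr1969}
R.~M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol.~37, no.~1, pp.~25--38, 1969.

\bibitem{ekeland1974}
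I.~Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol.~47, no.~2, pp.~324--353, 1974.

\bibitem{artstein1983}
Z.~Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear Anal.}, vol.~7, no.~11, pp.~1163--1173, 1983.

\bibitem{hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{sepulchre1997}
R.~Sepulchre, M.~Jankovi\'c, and P.~V. Kokotovi\'c, \emph{Constructive Nonlinear Control}. London: Springer, 1997.

\end{thebibliography}

\end{document}
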